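# Local Minima of the Empirical Risk in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a smooth nonconvex function on $\mathbb R^d$ that can be evaluated only through a function $f$ with $\sup|f-F|\le\nu$. Jin, Liu, Ge and Jordan showed that polynomially many queries find an $\epsilon$-approximate local minimum of $F$ exactly when $\nu$ is at most about $\epsilon^{1.5}/d$. Their theory is Euclidean, and we ask how the factor $d$ depends on the geometry. We prove that error $\Omega(\epsilon^{1.5}/d)$ can be tolerated in *every* norm, so that Euclidean space is a worst case. The algorithm queries far outside the region where Taylor expansion is accurate, and in some norms this is necessary even to recognize a local minimum. We then determine the threshold for all $\ell_p$ norms, up to logarithms. It is $\epsilon^{1.5}/d^{\alpha(p)}$, where $\alpha$ has phase transitions at $p=6/5$ and $p=2$. Finally, if the Hessian is Lipschitz in the Schatten-$r$ norm, the threshold is $\epsilon^{1.5}/d^{1-1/r}$. In particular, the dimension factor disappears for the nuclear norm.

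## 1 Introduction

An empirical risk $f$ may be discontinuous and have many spurious local minima while staying uniformly close to a smooth population risk $F$:
$$\sup_x|f(x)-F(x)|\le\nu .$$
Jin et al. (2018) determined how large $\nu$ can be if values of $f$ are to lead us to an approximate local minimum of $F$. Suppose the Hessian of $F$ is $\rho$-Lipschitz and the target accuracy is $\epsilon$, and write
$$\nu_0=\sqrt{\epsilon^3/\rho}.$$
With unlimited queries the threshold is $\Theta(\nu_0)$. With polynomially many it is $\tilde\Theta(\nu_0/d)$.

Both sides of the second result use Euclidean geometry. The algorithm averages $f$ over a Gaussian that fits inside a Euclidean ball, and the lower bound uses concentration near an equator. Many learning problems come with a different norm. Greedy coordinate descent is naturally analyzed in $\ell_1$ (Nutini et al., 2015), sign descent in $\ell_\infty$ (Balles et al., 2020), and several matrix optimizers in the spectral norm (Bernstein and Newhouse, 2024). Converting a general norm to a Euclidean one through John's theorem can inflate $\rho$ by $d^{3/2}$, after which the Euclidean guarantee gives only $\nu_0/d^4$.

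This raises two questions: **(1) How much error can be tolerated in the least favorable norm? (2) Which geometries allow more error than Euclidean space, and exactly how much more?**

We show that no norm is worse than the Euclidean one, up to logarithms, and we find the exact exponents for the families in Table 1.

| Geometry | Threshold for $\nu/\nu_0$ |
|---|---|
| Any norm | at least $c/d$ |
| $\ell_p$ with $2\le p\le\infty$, and the spectral norm | $d^{-1}$ |
| $\ell_p$ with $6/5\le p\le2$ | $d^{-4(p-1)/(3p-2)}$ |
| $\ell_p$ with $1\le p\le6/5$ | $d^{-9(p-1)/(8p-6)}$ |
| $\ell_2$, Hessian Lipschitz in Schatten-$r$ norm | $d^{-(1-1/r)}$ |

*Table 1: Error thresholds for polynomially many queries. The last four rows are tight up to logarithms. The case $p=2$, equivalently $r=\infty$, is due to Jin et al. (2018).*

For $1<p<2$, hiding a quadratic saddle in a dense random direction would suggest the exponent $2(p-1)/p$. The true exponent is larger. Our hardest saddles have sparse escape directions and are modified at logarithmically many scales.

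### 1.1 Related Work

Optimization under uniform error was studied for convex $F$ by Belloni et al. (2015) and Risteski and Li (2016). For nonconvex $F$, Zhang et al. (2017) showed that Langevin dynamics tolerates error of order $\epsilon^2$, assuming nuclear-norm bounds on the Hessian and its increments. Jin et al. (2018) obtained $\epsilon^{1.5}/d$ under spectral-norm assumptions, and point out this difference in a footnote. Our Theorem 3 shows that the nuclear-norm threshold is $\Theta(\nu_0)$, which improves on both guarantees in that setting. Gong et al. (2022) extended the Euclidean theory to quantum queries.

The closest results on the role of the norm concern gradient estimation for convex functions. Yu et al. (2024) use a Frobenius-Lipschitz Hessian to reduce smoothing bias. For strongly convex functions, Loginov et al. (2026) show that Hilbert–Schmidt smoothness can improve the dimension factor in the admissible error from $d^{-1/2}$ to $d^{-1/4}$. They also obtain a dimension-free admissible error on the $\ell_1$ ball. These are first-order relatives of our cases $r=2$ and $p=1$.

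Several of our tools are classical. Gaussian derivative estimates are standard (Nesterov and Spokoiny, 2017). Our covariance is the optimal design of John (1948) and Kiefer and Wolfowitz (1960), also used for exploration in linear bandits (Bubeck et al., 2012). Smooth functions on $\ell_p$ with $p<2$ can be forced to vary little over long distances, a phenomenon related to the absence of smooth bump functions on these spaces (Bonic and Frampton, 1966). We put this kind of rigidity to algorithmic use. In the lower bounds, the ideas of erasing the signal at typical points and of periodizing come from Jin et al. (2018).

## 2 Preliminaries

**Notation.** Throughout, $\|\cdot\|$ is a norm on $\mathbb R^d$ with unit ball $K$, and $|\cdot|$ is the Euclidean norm. For a $j$-linear form $T$, let
$$\|T\|_*=\sup_{u_1,\dots,u_j\in K}|T[u_1,\dots,u_j]|.$$
On gradients this is the dual norm. The Schatten norm $\|\cdot\|_{S_r}$ is the $\ell_r$ norm of the singular values, and $q$ is the exponent conjugate to $p$. Positive constants $c,C$ may depend on a fixed exponent such as $p$ or $r$, and on nothing else. The symbols $\lesssim$, $\tilde O$ and $\tilde\Omega$ hide such constants and powers of $\log d$.

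**Smoothness and stationarity.** We use the usual definitions (Nesterov and Polyak, 2006), read in the given norm.

**Definition 1.** A function $F\in C^2$ is *$\rho$-Hessian Lipschitz* if $\|\nabla^2F(x)-\nabla^2F(y)\|_*\le\rho\|x-y\|$ for all $x,y$. A point $x$ is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) of such a function if
$$\|\nabla F(x)\|_*\le\epsilon\qquad\text{and}\qquad\nabla^2F(x)[u,u]\ge-\sqrt{\rho\epsilon}\quad\text{for all }u\in K .$$

A bounded function with Lipschitz Hessian automatically has a Lipschitz gradient, so we do not assume this separately.

## 3 Main Results

**Assumption A.** The function $F$ is $\rho$-Hessian Lipschitz with $|F|\le B$. The function $f$ is measurable with $\sup|f-F|\le\nu$.

**Problem 1.** Given the norm, the parameters, and query access to the values of $f$, find an $\epsilon$-SOSP of $F$.

An error level $\nu$ is *tolerable* if some algorithm solves Problem 1 with probability $1-\delta$ using $\mathrm{poly}(d,B/\nu_0,\log(1/\delta))$ queries. It is *intolerable* if, for large $d$ and all $B\ge d^5\nu_0$, every randomized algorithm making at most $d^{(\log d)/2}$ queries succeeds with probability at most $1/10$ on some instance. The *threshold is $\nu_0/\kappa$* if some level $\tilde\Omega(\nu_0/\kappa)$ is tolerable and some level $\tilde O(\nu_0/\kappa)$ is intolerable.

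The condition on $B$ says that $\epsilon$ is polynomially small, as is also required in the Euclidean lower bound of Jin et al. All our bounds count queries. The algorithm minimizes quadratics over $K$, which is a standard trust-region computation in the Euclidean case but can be NP-hard in other norms.

### 3.1 A guarantee for every norm

**Theorem 1 (Universal upper bound).** There is an absolute constant $c>0$ such that $\nu=c\nu_0/d$ is tolerable in every norm on $\mathbb R^d$, with a query bound independent of the norm.

### 3.2 Sharp thresholds

**Theorem 2 ($\ell_p$ norms).** Fix $p\in[1,\infty]$. In the $\ell_p$ norm the threshold is $\nu_0/d^{\alpha}$, where
$$\alpha=\begin{cases}9/(2q+6),&1\le p\le6/5,\\ 4/(q+2),&6/5\le p\le2,\\ 1,&2\le p\le\infty .\end{cases}$$
For the spectral norm on $n\times n$ matrices, with $d=n^2$, the threshold is $\nu_0/d$.

We can also keep the Euclidean norm on points and change the norm on Hessians.

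**Theorem 3 (Schatten smoothness).** Fix $r\in[1,\infty]$. Let the norm be Euclidean, and restrict Assumption A to functions with $\|\nabla^2F(x)-\nabla^2F(y)\|_{S_r}\le\rho|x-y|$. Then the threshold is $\nu_0/d^{1-1/r}$. For $r=1$ it is $\Theta(\nu_0)$, without logarithmic factors.

### 3.3 Extension: Recognizing a local minimum

**Problem 2.** With probability $2/3$, accept if the origin is an $(\epsilon/4)$-SOSP of $F$, and reject if it is not an $\epsilon$-SOSP.

All our algorithms work by estimating derivatives, so they solve Problem 2 at the same error levels. For this problem we have two further results. In both lower bounds, $d$ is large and $B\ge d^5\nu_0$.

The first concerns where one must query. Taylor's theorem controls $F$ to accuracy $O(\nu_0)$ only within distance $O(\sqrt{\epsilon/\rho})$.

**Theorem 4 (Distant queries are necessary).** For integers $1\le R\le s$ and $d=Rs^3$, there is a norm on $\mathbb R^d$ with the following property. At some level $\nu=\tilde O((R/d)^{4/3})\,\nu_0$, Problem 2 cannot be solved by $d^{(\log d)/2}$ queries of norm at most $R\sqrt{\epsilon/\rho}$.

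Thus, for every $a<1/4$, a tester that tolerates $c\nu_0/d$ in all norms must sometimes query more than $d^a$ Taylor radii away.

The second result identifies the norms in which the dimension factor disappears. Let $\tau_N$ be the least $\tau$ such that $K\subseteq\tau\,\mathrm{conv}(\pm a_1,\dots,\pm a_N)$ for some $a_1,\dots,a_N\in K$. This is a classical measure of approximation by polytopes (see Barvinok, 2014).

**Theorem 5 (Polytope approximation).** In every norm:

1. Problems 1 and 2 can be solved deterministically at $\nu=c\nu_0/\tau_N^{9/2}$ with $O(N^2(1+B/\nu_0))$ queries.
2. Let $m=\lceil\log^a d\rceil$ for a fixed $a\ge1$, and let $N\ge d^{3m}$. At some level $\nu=\tilde O(\nu_0/\tau_N^2)$, Problem 2 cannot be solved with $e^m$ queries.

Consequently, quasi-polynomially many queries recognize local minima at error $\tilde\Omega(\nu_0)$ if and only if $K$ is within a polylogarithmic factor of a polytope with quasi-polynomially many vertices. We do not know whether the same characterization holds for Problem 1.

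## 4 Overview of Analysis

### 4.1 Algorithm for Problem 1

An *$(A,\kappa)$-estimator*, where $A,\kappa\ge1$, takes a point $x$ and makes $\mathrm{poly}(d,(B+\nu)/\rho,\log(1/\delta))$ queries. It returns a linear form $g$ and a symmetric form $H$ such that, with probability $1-\delta$,
$$\max\{\|g-\nabla F(x)\|_*,\ \|H-\nabla^2F(x)\|_*\}\le A(\rho+\kappa\nu).$$

> **Algorithm 1** (in units where $\rho=\epsilon=1$, with $\Delta=1/10$). Start at $x=0$ and repeat:
> 1. Compute estimates $g,H$ at $x$, each with error at most $\Delta^2/4$.
> 2. Let $z$ minimize $Q(z)=g[z]+\frac12H[z,z]$ over $\Delta K$.
> 3. If $\min\{Q(z),Q(2z)\}\le-3\Delta^3$, add the better of $z$ and $2z$ to $x$. Otherwise return $x+z$.

**Lemma 6 (Estimation suffices).** If there is an $(A,\kappa)$-estimator with $A\lesssim1$, then $\nu=c\nu_0/(A^3\kappa)$ is tolerable.

For a positive definite $\Sigma$, write $\tilde\phi(x)=\mathbb E\,\phi(x+Z)$ with $Z\sim\mathcal N(0,\Sigma)$, and put $|u|_\Sigma^2=u^\top\Sigma^{-1}u$. The usual bound on the bias of $\nabla^2\tilde F$ is $\rho\,\mathbb E\|Z\|$, which forces the Gaussian to fit inside $K$. The next lemma removes this requirement.

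**Lemma 7 (The Laplacian controls the bias).** Suppose Assumption A holds and $\mathrm{tr}(\Sigma\nabla^2F)$ is $\rho$-Lipschitz with respect to $\|\cdot\|$. Then, at every point:

1. $\|\nabla\tilde F-\nabla F\|_*\le\rho/2$ and $\|\nabla^2\tilde F-\nabla^2F\|_*\le2\rho$.
2. $|\nabla(\tilde f-\tilde F)[w]|\le\nu|w|_\Sigma$ and $|\nabla^2(\tilde f-\tilde F)[u,w]|\le2\nu|u|_\Sigma|w|_\Sigma$.

The hypothesis holds whenever $\Sigma$ is an average of matrices $uu^\top$ with $u\in K$. In $\ell_1$, for example, it allows $\Sigma=I/d$, although $\|Z\|_1$ is then of order $\sqrt d$. Choosing the average with the largest determinant gives Theorem 1.

In $\ell_p$ with $p<2$, dense unit vectors have small Euclidean length, so Gaussian smoothing works well along them. Sparse unit vectors have small $\ell_1$ norm, so coordinate differences work well along them. A Hessian has two arguments, which gives three estimators: two Gaussian derivatives, one of each kind, or two differences. The cost of the mixed estimator on a pair of $s$-sparse vectors with equal-sized entries is $\sqrt d\,s^{3/q-1/2}$. This exponent changes sign at $q=6$, which causes the transition at $p=6/5$. Proofs are in Appendix A.

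### 4.2 Polynomial queries lower bounds

The main case is $1<p<2$. We start from $-G^2$, where $G$ is a linear form supported on $s$ random coordinates. A query can learn about $G$ by placing a large entry on one of them. We therefore truncate every coordinate at a small level $\sigma$. A single truncation would destroy smoothness, so we perform it one scale at a time, and only where few hidden coordinates exceed that scale.

From now on, $L=\lceil\log^2d\rceil$.

**Lemma 8 (A sparse hidden saddle).** Fix $s\ge2L$ disjoint blocks of $k$ coordinates each, and let $\theta\in[1/d,1/(3L)]$ and $\sigma\in[\theta^{3/2},\theta]$. Suppose that $\|x\|_\infty\le\|x\|$ and $\theta\sum_{i\in S}|x_i|\le\|x\|$ for all $x$ and every set $S$ consisting of one coordinate from each block. Then there are a random smooth function $h$ and a random open set $\mathcal U\ni0$ such that:

1. $\|\nabla^jh\|_*\lesssim1$ everywhere, for $j=0,1,2,3$.
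2. At each point of $\mathcal U$ we have $|h|\le7L^2\theta^3\sigma$ and $\|\nabla h\|_*\le CL\theta^2$. Moreover, $\nabla^2h[v,v]=-2$ for some $v$ with $s'\in[s/2,s]$ nonzero entries, in distinct blocks, each of modulus $1/(\theta s')$.
3. If $\sum_i\min\{x_i^2/\sigma^2,1\}\le k$, then $\Pr(x\notin\mathcal U)\le Ce^{-L}$.

We place this saddle at the bottom of a periodic bowl. For $p\ge2$ we use a Gaussian random field instead. Proofs are in Appendix B.

## 5 Applications

Consider regression with a zero-one loss. Given i.i.d. pairs $(a_i,y_i)$, let
$$f(x)=\frac1n\sum_{i=1}^n\mathbf 1\{|y_i-\langle a_i,x\rangle|>1\},\qquad F=\mathbb Ef .$$
The empirical risk is piecewise constant. Assume that $\|a\|_*\le1$ and that the conditional density $p_a$ of $y$ satisfies $|p_a''|\le\rho/2$.

Then $F(x)=\mathbb E\,\phi_a(\langle a,x\rangle)$, where $\phi_a(t)=1-\int_{t-1}^{t+1}p_a$ and $|\phi_a'''|\le\rho$. Hence $\nabla^2F(x)-\nabla^2F(x')$ is an average of matrices $aa^\top$ with coefficients of modulus at most $\rho\|x-x'\|$. So Assumption A holds in the norm dual to the one that bounds the features. In the Euclidean case it also holds in the nuclear norm.

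The loss class has VC dimension $O(d)$, so $\nu=O(\sqrt{d/n})$ with high probability (Vershynin, 2018). If $|a|\le1$, Theorem 3 finds an $\epsilon$-SOSP of $F$ from values of $f$ with $n=O(d\rho/\epsilon^3)$ samples. The tolerance $\nu_0/d$ would ask for order $d^3\rho/\epsilon^3$. If only $\|a\|_\infty\le1$, Theorem 2 finds an $\epsilon$-SOSP in the $\ell_1$ norm with $n=\tilde O(d\rho/\epsilon^3)$.

## References

- L. Balles, F. Pedregosa and N. Le Roux. The geometry of sign gradient descent. arXiv:2002.08056, 2020.
- A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.
- A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.
- J. Bernstein and L. Newhouse. Old optimizer, new norm: an anthology. arXiv:2409.20325, 2024.
- R. Bonic and J. Frampton. Smooth functions on Banach manifolds. *J. Math. Mech.*, 1966.
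- S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- W. Gong, C. Zhang and T. Li. Robustness of quantum algorithms for nonconvex optimization. arXiv:2212.02548, 2022.
- C. Jin, L. T. Liu, R. Ge and M. I. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.
- Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
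- Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. *ICML*, 2015.
- A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NIPS*, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Q. Yu, Y. Wang, B. Huang, Q. Lei and J. D. Lee. Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. arXiv:2406.19617, 2024.
- Y. Zhang, P. Liang and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.

## A Proofs of the Upper Bounds

### A.1 From estimation to optimization

*Proof of Lemma 6.* Replace $F$ by $F(\sqrt{\epsilon/\rho}\,x)/\nu_0$, and similarly for $f$, so that $\rho=\epsilon=1$. Let $\lambda=1/(800A)$ and $\nu=\lambda^3/\kappa$.

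Apply the estimator at $y=0$ to $y\mapsto F(x+\lambda y)$, whose Hessian is $\lambda^3$-Lipschitz. Its errors are at most $2A\lambda^3$. After division by $\lambda$ and $\lambda^2$ respectively, they are at most $2A\lambda=\Delta^2/4$. This implements Step 1, and it is also accurate enough to solve Problem 2.

For $\|y\|\le2\Delta$,
$$|F(x+y)-F(x)-Q(y)|\le\tfrac{\Delta^2}4(2\Delta+2\Delta^2)+\tfrac{(2\Delta)^3}6\le2\Delta^3 .$$
Each move therefore lowers $F$ by at least $\Delta^3$. There are at most $2B/\Delta^3$ moves, and we take a union bound over the calls to the estimator.

Suppose the algorithm stops. For $u\in K$,
$$\Delta^2H[u,u]=Q(\Delta u)+Q(-\Delta u)\ge2Q(z)>-6\Delta^3 .$$
Hence $\nabla^2F(x+z)[u,u]\ge-6\Delta-\Delta^2/4-\Delta\ge-1$.

First-order optimality of $z$ gives $\nabla Q(z)[z]\le-\Delta\|\nabla Q(z)\|_*$. Since $Q(2z)=2\nabla Q(z)[z]$ and $Q(2z)>-3\Delta^3$, we get $\|\nabla Q(z)\|_*\le\frac32\Delta^2$. Thus
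$$\|\nabla F(x+z)\|_*\le\tfrac32\Delta^2+\tfrac{\Delta^2}4(1+\Delta)+\tfrac{\Delta^2}2\le1 .\qquad\square$$

### A.2 Gaussian smoothing

*Proof of Lemma 7.* Let $\Psi=\tilde F-F$. Differentiating $\mathbb EF(x+\sqrt tZ)$ in $t$ and integrating by parts gives
$$\Psi(x)=\frac12\int_0^1\mathbb E\,\mathrm{tr}\big(\Sigma\nabla^2F(x+\sqrt tZ)\big)\,dt .$$
So $\Psi$ is $\rho/2$-Lipschitz, which is the gradient bound.

Both $F$ and $\tilde F$ are $\rho$-Hessian Lipschitz, so $\Psi$ is $2\rho$-Hessian Lipschitz. As in Landau's inequality, for $u,w\in K$,
$$|\nabla^2\Psi(x)[u,w]|\le|\nabla\Psi(x+u)[w]-\nabla\Psi(x)[w]|+\rho\le2\rho .$$

For part 2, write $Z=\Sigma^{1/2}\xi$, $u'=\Sigma^{-1/2}u$ and $w'=\Sigma^{-1/2}w$. For bounded measurable $\phi$, differentiating the Gaussian density gives
$$\begin{aligned}\nabla\tilde\phi(x)[w]&=\mathbb E\,\phi(x+Z)\langle\xi,w'\rangle,\\ \nabla^2\tilde\phi(x)[u,w]&=\mathbb E\,\phi(x+Z)\big(\langle\xi,u'\rangle\langle\xi,w'\rangle-\langle u',w'\rangle\big).\end{aligned}\tag{1}$$
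Take $\phi=f-F$ and apply Cauchy–Schwarz. $\square$

The entries of $f(x+Z)\xi$ and $f(x+Z)(\xi\xi^\top-I)$ have variance at most $2(B+\nu)^2$. A median of means estimates their expectations to accuracy $\rho/d^C$ with polynomially many queries. By (1), every use of $\nabla\tilde f$ or $\nabla^2\tilde f$ below can therefore be implemented with additional error at most $\rho$.

*Proof of Theorem 1.* Let $\Sigma$ maximize the determinant over $\mathrm{conv}\{uu^\top:u\in K\}$. It is positive definite. The derivative of $\log\det$ in the direction $uu^\top-\Sigma$ is $|u|_\Sigma^2-d$, so $|u|_\Sigma^2\le d$ on $K$.

The function $\mathrm{tr}(\Sigma\nabla^2F)$ is an average of functions $\nabla^2F[u,u]$ with $u\in K$, so it is $\rho$-Lipschitz. Lemma 7 now gives a $(3,d)$-estimator, and Lemma 6 finishes the proof. $\square$

*Upper bound in Theorem 3.* Take $\Sigma=I/\kappa$ with $\kappa=d^{1-1/r}$. Since $|\mathrm{tr}\,M|\le\kappa\|M\|_{S_r}$, Lemma 7 applies. It gives a $(3,\kappa)$-estimator. The Schatten assumption is preserved by the rescalings in Lemma 6. $\square$

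### A.3 The upper bound in Theorem 2

Theorem 1 covers $p\ge2$ and the spectral norm. For $p<2$ we also need finite differences.

Fix $a_1,\dots,a_N\in K$. Given a representation $u=\sum_ib_ia_i$, define
$$D_u^t\phi(x)=\sum_ib_i\,\frac{\phi(x+ta_i)-\phi(x-ta_i)}{2t}.$$
Suppose $\|b\|_1\le\tau$ with $\tau\ge1$. If $\phi$ is $\rho$-Hessian Lipschitz, $w\in K$, and $e$ is a bounded function, then
$$|D_u^t\phi-\partial_u\phi|\le\tau\rho t^2,\qquad|D_u^t\partial_w\phi-\partial_u\partial_w\phi|\le\tau\rho t,\qquad|D_u^te|\le\frac\tau t\sup|e| .\tag{2}$$
The first two bounds follow from Taylor's theorem.

Put $t_1=\tau^{-1/2}$, $t_2=\tau^{-1}$ and $t_3=\tau^{-3/2}$. The first and third bounds in (2) give
$$|D_u^{t_1}f-\partial_uF|\le\rho+\tau^{3/2}\nu .\tag{3}$$
If $w$ also has coefficients of $\ell_1$ norm at most $\tau$, they give $\sup|D_w^{t_3}f-\partial_wF|\le\rho\tau^{-2}+\tau^{5/2}\nu$. The operator $D_u^{t_2}$ multiplies this error by at most $\tau^2$ and adds a bias of at most $\rho$. Therefore
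$$|D_u^{t_2}D_w^{t_3}f-\partial_u\partial_wF|\le2\rho+\tau^{9/2}\nu .\tag{4}$$
For arbitrary $w\in K$, and $\Sigma$ as in Lemma 7, that lemma and (2) applied to $\tilde F$ give
$$|D_u^{t_2}\partial_w\tilde f-\partial_u\partial_wF|\le3\rho+\tau^2|w|_\Sigma\,\nu .\tag{5}$$
The query points in these estimates depend on $\tau$ but not on $u$ or $w$.

Now let $1\le p<2$, $a_i=e_i$ and $\Sigma=I/d$. Lemma 7 applies because $\Sigma$ is the average of the $e_ie_i^\top$. For each power of two $s\le d$, let
$$K_s=\{u\in K:\ \|u\|_1\le s^{1/q},\ |u|\le s^{1/q-1/2}\}.$$
Sort the entries of $u\in K$ by decreasing modulus. Those of ranks $s,\dots,2s-1$ have modulus at most $s^{-1/p}$, so they form a vector in $K_s$. Thus $u$ is a sum of at most $J=1+\log_2d$ such vectors.

Set $\kappa=d^\alpha$ and
$$s_*=\begin{cases}d^{q/(q+2)},&q\le6,\\ d^{q/(q+3)},&q>6.\end{cases}\tag{6}$$
In both cases $\kappa=\sqrt d\,s_*^{3/q-1/2}$. If $q\le6$, also $\kappa=d\,s_*^{2/q-1}=s_*^{4/q}$. If $q>6$, also $\kappa=s_*^{9/(2q)}$.

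For $s\le s'$, estimate the Hessian on $K_s\times K_{s'}$ as follows. The last column uses $s\le s'$ and $1/q<1/2$.

| Case | Estimate | Bound on the coefficient of $\nu$ |
|---|---|---|
| $q\le6$, $s\ge s_*$ | $\nabla^2\tilde f$ | $2d\,s^{2/q-1}\le2\kappa$ |
| $q\le6$, $s<s_*$ | (5) with $\tau=s^{1/q}$ | $\sqrt d\,s^{3/q-1/2}\le\kappa$ |
| $q>6$, $s'>s_*$ | (5) with $\tau=s^{1/q}$ | $\sqrt d\,(s')^{3/q-1/2}\le\kappa$ |
| $q>6$, $s'\le s_*$ | (4) with $\tau=(s')^{1/q}$ | $(s')^{9/(2q)}\le\kappa$ |

Including sampling error, each estimate is uniformly accurate to $\eta=4\rho+2\kappa\nu$ on its set. Choose any symmetric $H$ that is within $\eta$ of every estimate on its set. One exists, since $\nabla^2F(x)$ qualifies. Decomposing both arguments gives $\|H-\nabla^2F(x)\|_*\le2J^2\eta$.

For the gradient on $K_s$, use (3) if $s\le s_*$ and $\nabla\tilde f$ otherwise. The coefficients of $\nu$ are at most $s_*^{3/(2q)}\le\kappa$ and $\sqrt d\,s_*^{1/q-1/2}\le\kappa$ respectively. Any linear form within $\eta$ of all these estimates has error at most $2J\eta$.

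This is an $(O(\log^2d),d^\alpha)$-estimator, and Lemma 6 applies. $\square$

## B Constructing Hard Functions

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\Gamma(y)=y^2\chi(y)$. Call a point *unstable* if $\|\nabla F\|_*>c$ there, or if $\nabla^2F[v,v]<-c$ there for some $v\in K$. Here $c\in(0,1)$ is a small constant. Throughout, $d$ is large.

### B.1 Hiding and scaling

**Lemma 9.** Let $W$ be a fixed function, $F$ a random function and $\mathcal T$ a random set, with $\Pr(x\notin\mathcal T)\le Ce^{-L}$ for every fixed $x$. Suppose that, with probability at least $1/2$:

- $|F|\lesssim d^4$, and $F$ is $\rho_1$-Hessian Lipschitz for a fixed $1\le\rho_1\lesssim1$;
- $|F-W|\le\eta$ on $\mathcal T$, and every point of $\mathcal T$ is unstable.

Then some level $\nu=\tilde O(\eta\nu_0)$ is intolerable.

*Proof.* Let $f=W$ on $\mathcal T$ and $f=F$ elsewhere. On the stated event, no point of $\mathcal T$ is an $\epsilon_1$-SOSP, where $\epsilon_1=c^2/\rho_1$.

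Run the algorithm with oracle $W$. Its queries and output are independent of $\mathcal T$. By a union bound, they all lie in $\mathcal T$ with probability $1-o(1)$. In that case the run with oracle $f$ is identical and its output lies in $\mathcal T$. By averaging, some realization in the stated event has success probability $o(1)$.

Finally, replace $F$ by $AF(x/\lambda)$, and similarly for $f$, where $A/\lambda=\epsilon/\epsilon_1$ and $A/\lambda^3=\rho/\rho_1$. This converts the parameters $(\rho_1,\epsilon_1)$ to $(\rho,\epsilon)$, and $A=\nu_0\rho_1^2/c^3\lesssim\nu_0$. The error becomes $A\eta$, and $A|F|\le d^5\nu_0$. $\square$

The lemma holds with the same proof for Schatten smoothness.

### B.2 Proof of Lemma 8

Let $S$ consist of one uniformly random coordinate from each block, and let $\zeta_i$ be uniform signs, with all choices independent. For $t\in[\sigma,1]$, define
$$\psi_t(y)=y\,\chi(y/t),\qquad G_t(x)=\theta\sum_{i\in S}\zeta_i\psi_t(x_i),$$
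$$\omega(y)=(1-\chi(2y))^L,\qquad\Phi_t(x)=\sum_{i\in S}\omega(x_i/t).$$
The function $\Phi_t$ is a smooth count of large coordinates:
$$\#\{i\in S:|x_i|\ge t\}\le\Phi_t(x)\le\#\{i\in S:|x_i|>t/2\}.$$

Choose $O(\log d)$ increasing scales from $\sigma$ to $1$, including $\theta$, with consecutive ratios at most $2$. For consecutive scales $t<t'$, let
$$T_t=\begin{cases}\chi(\Phi_t/L)\,\chi(G_t/t)\,\big(G_{t'}^2-G_t^2\big),&t\ge\theta,\\[2pt] \chi(\Phi_t/L)\,\big((G_\theta-G_t)^2-(G_\theta-G_{t'})^2\big),&t<\theta .\end{cases}$$
Define
$$h=-\Gamma(G_1)+\sum_tT_t,$$
$$\mathcal U=\big\{x:\ \#\{i\in S:|x_i|\ge\sigma/2\}\le L,\ \ |G_\sigma(x)|<L\theta\sigma\big\}.$$
The set $\mathcal U$ is open and contains the origin.

**Property 1.** We have $|\psi_t^{(j)}|\le Ct^{1-j}$. The two hypotheses on the norm then give
$$\|\nabla^jG_t\|_*\le Ct^{1-j},\qquad j=1,2,3.\tag{7}$$
In particular, $\Gamma(G_1)$ has bounded derivatives of orders $0$ to $3$.

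Fix a scale $t$. Say that $\phi$ has *size $A$* at $x$ if $\|\nabla^j\phi(x)\|_*\lesssim At^{-j}$ for $j=0,\dots,3$. Sizes multiply under products. If $\phi$ has size $1$, then so does $\chi\circ\phi$.

It suffices to consider $x$ with $\Phi_t(x)\le2L$, since $T_t$ vanishes near every other point. For $j=1,2,3$,
$$|\omega^{(j)}(y)|\le CL^j(1-\chi(2y))^{L-3}\le8CL^j\big(\omega(y)+2^{-L}\big).$$
The last step distinguishes whether $1-\chi(2y)\ge1/2$. Sum over $S$, using $K\subseteq[-1,1]^d$ and $d2^{-L}\le1$. This shows that $\Phi_t$, and hence $\chi(\Phi_t/L)$, has size $1$.

For $b\ge t$, the function $\psi_b-\psi_t$ vanishes on $[-t,t]$, and its $j$th derivative is at most $Cbt^{-j}$ in modulus. At most $2L$ coordinates in $S$ have $|x_i|\ge t$. Hence
$$G_b-G_t\ \text{ has size }\ \theta b .\tag{8}$$
In particular, $E=G_{t'}-G_t$ has size $\theta t$. There are now two cases.

- If $t\ge\theta$, we may also assume $|G_t(x)|\le2t$. By (7), $G_t$ has size $t$, so $\chi(G_t/t)$ has size $1$. The last factor of $T_t$ is $E(2G_t+E)$, which has size $\theta t^2\le t^3$.
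- If $t<\theta$, the last factor is $E\,(2(G_\theta-G_t)-E)$. By (8) it has size $\theta^3t$. This is at most $t^3$, because $t\ge\theta^{3/2}$.

Thus $T_t$ has size $t^3$, and its derivatives of orders $0$ to $3$ are $\lesssim1$. Summing over the scales proves Property 1.

**Property 2.** On $\mathcal U$, for every scale $t$, we have $\Phi_t\le L$ and
$$|G_t|\le|G_\sigma|+2L\theta t\le3L\theta t\le t .$$
So all cutoffs in the definitions of $T_t$ and $\Gamma(G_1)$ equal $1$, and the sum telescopes:
$$h=-G_1^2+(G_1^2-G_\theta^2)+(G_\theta-G_\sigma)^2=G_\sigma^2-2G_\sigma G_\theta .$$
The bounds on $|h|$ and $\|\nabla h\|_*$ follow from this formula and (7).

Given $x\in\mathcal U$, let $S'=\{i\in S:|x_i|<\sigma/2\}$, so that $s'=|S'|\ge s-L\ge s/2$. Put $v=(\theta s')^{-1}\sum_{i\in S'}\zeta_ie_i$. For small $y$ we have $G_t(x+yv)=G_t(x)+y$ at every scale. Therefore $\nabla^2h(x)[v,v]=2-4=-2$.

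**Property 3.** The count in the definition of $\mathcal U$ is a sum of independent Bernoulli variables with total mean at most $4$. It exceeds $L$ with probability at most $e^{4(e-1)-L}$.

Next, $G_\sigma(x)/(\theta\sigma)$ is a sum of independent symmetric variables bounded by $2$. Their total variance is at most $4$, because $\psi_1(y)^2\le4\min\{y^2,1\}$. Since $\cosh y\le1+y^2$ on $[-2,2]$, the exponential of this sum has mean at most $e^4$. So the sum has modulus at least $L$ with probability at most $2e^{4-L}$. $\square$

### B.3 The lower bound in Theorem 2 for $1<p<2$

With $s_*$ as in (6), put
$$s=\lfloor s_*\rfloor,\qquad k=\lfloor d/s\rfloor,\qquad\theta=s^{-1/q},\qquad\sigma=\begin{cases}\theta,&q\le6,\\ \theta^{3/2},&q>6.\end{cases}$$
Lemma 8 applies, by Hölder's inequality. These choices give
$$\theta^3\sigma\le Cd^{-\alpha},\qquad\sigma^2k\ge\frac{\sigma^2d}{2s}\ge\frac12,\qquad s\ge\frac{\sqrt d}2 .$$
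In particular, Property 3 applies whenever $|x|\le1/2$.

Let $\mu=s^{1-2/q}/2$ and $M=2\mu\in[1,d]$. On $[-\pi M,\pi M)^d$ define
$$W(x)=\mu M^2\sum_i\big(1-\cos(x_i/M)\big),\qquad F(x)=W(x)+\chi(8|x|^2)\,h(x),\tag{9}$$
and let $\mathcal T=\mathcal U\cup\{|x|\ge1/2\}$. Extend all three periodically.

The second term of $F$ is supported in $\{|x|\le1/2\}$, so the extension is smooth. Since $|\cdot|\le\|\cdot\|_p$, the cutoff $\chi(8|x|^2)$ has bounded derivatives and $\|\nabla^3W\|_*\le\mu/M=1/2$. Hence $\|\nabla^3F\|_*\lesssim1$ and $|F|\lesssim d^4$. On $\mathcal T$ we have $|F-W|\lesssim d^{-\alpha}$ and $\|\nabla(F-W)\|_*=o(1)$.

It remains to check that each $x\in\mathcal T$ in the cube is unstable.

1. Suppose $|x|<1/3$. Take $v$ from Lemma 8. Then $\mu|v|^2=\mu/(\theta^2s')\le1$, so $\nabla^2F(x)[v,v]\le-1$. Also $\|v\|_p=(s/s')^{1/q}\le\sqrt2$.
2. Suppose $|x|\ge1/3$ and $\|x\|_\infty\le3\pi M/4$. Then $|\partial_iW|\ge\mu|x_i|/4$ for all $i$. Hence
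$$\|\nabla W\|_q\ge\frac\mu{12}\,d^{1/q-1/2}=\frac1{24}\Big(\frac s{\sqrt d}\Big)^{1-2/q}\ge\frac1{48}.$$
3. Suppose $|x_i|>3\pi M/4$ for some $i$. Then $F=W$ near $x$, and $\partial_i^2F\le-\mu/\sqrt2\le-1/3$.

Lemma 9 completes the proof. $\square$

### B.4 The lower bound for $p\ge2$ and the spectral norm

Let $Z\sim\mathcal N(0,I/d)$. We prove the bound for every norm satisfying
$$|\cdot|\le\|\cdot\|\qquad\text{and}\qquad\beta:=\mathbb E\|Z\|_*=\Omega(1).$$
Problem 1 is invariant under linear changes of variables, so this covers both cases:

- For $d^{1/2-1/p}\|\cdot\|_p$, the unit ball contains $d^{-1/2}[-1,1]^d$. Hence $\beta\ge\sqrt{2/\pi}$.
- For $\sqrt n$ times the spectral norm, the standard bound on Gaussian matrices gives $\mathbb E\|Z\|\le2$. Since $|Z|^2\le\|Z\|\|Z\|_*$, Cauchy–Schwarz gives $\beta\ge(\mathbb E|Z|)^2/2$.

With independent standard Gaussians $\xi_\zeta,\xi'_\zeta$, let
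$$G(x)=\frac1{\sqrt{d2^d}}\sum_{\zeta\in\{\pm1\}^d}\big(\xi_\zeta\cos\langle\zeta,x\rangle+\xi_\zeta'\sin\langle\zeta,x\rangle\big).$$
For each $x$ we have $G(x)\sim\mathcal N(0,1/d)$ and $\nabla G(x)\sim\mathcal N(0,I/d)$.

For $1\le j\le3$, consider the Gaussian process $\nabla^jG(x)[u_1,\dots,u_j]$, indexed by $x\in[0,2\pi]^d$ and Euclidean unit vectors $u_i$. By the Khintchine and Hölder inequalities, its standard deviation is at most $C/\sqrt d$. Its increments have standard deviation at most
$$Cd^{-1/2}\Big(|x-x'|+\sum_i|u_i-u_i'|\Big).$$
Its covering number at radius $t\le C/\sqrt d$ in the $L^2$ metric is therefore at most $(C/t)^{4d}$. Dudley's entropy bound (Vershynin, 2018) shows that its expected supremum is at most
$$C\int_0^{C/\sqrt d}\sqrt{d\log(C/t)}\,dt\le C\sqrt{\log d}.$$
By periodicity and Markov's inequality, with probability at least $1/2$ we have $\|\nabla^jG\|_*\le C\sqrt{\log d}$ everywhere, for $j=1,2,3$.

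Take $F=\cos G$, $W=1$ and
$$\mathcal T=\{x:\ |G(x)|\le L/\sqrt d,\ \ \|\nabla G(x)\|_*\ge\beta/2\}.$$
The dual norm is $1$-Lipschitz with respect to $|\cdot|$, so Gaussian concentration gives $\Pr(x\notin\mathcal T)\le2e^{-L^2/2}+e^{-d\beta^2/8}$.

On the event above, $\|\nabla^3F\|_*\lesssim1$. At $x\in\mathcal T$ we have $|F-W|\le L^2/d$. If $v\in K$ attains $\|\nabla G(x)\|_*$, then
$$\nabla^2F[v,v]=-(\cos G)(\nabla G[v])^2-(\sin G)\nabla^2G[v,v]\le-\beta^2/4+o(1).$$
Lemma 9 applies with $\eta=L^2/d$. $\square$

### B.5 Schatten smoothness and the endpoints

*Theorem 3 for $r>1$.* Let $R^2=d^{1/r}$, and let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. Take $W$ as in (9) with $\mu=1$ and $M=d$. Let $F$ be the periodic extension of $W+h$, where now
$$h(x)=-\Gamma(\langle v,x\rangle)\,\chi(|x|^2/R^2).$$

The derivative of $\nabla^2h$ along a unit vector is a sum of $O(1)$ rank-one matrices of bounded norm and a multiple of $I$ with coefficient $O(R^{-2})$. Its $S_r$ norm is $O(1+d^{1/r}/R^2)=O(1)$. The corresponding derivative of $\nabla^2W$ has nuclear norm at most $\sqrt d/M\le1$.

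Let $\mathcal T$ be the periodic extension of $\{|x|\ge\sqrt2R\}\cup\{|\langle v,x\rangle|\le2LR/\sqrt d\}$. Hoeffding's inequality gives $\Pr(x\notin\mathcal T)\le2e^{-L^2}$. Since $r>1$, we have $LR/\sqrt d=o(1)$. Thus $|h|\le4L^2R^2/d$ and $|\nabla h|=o(1)$ on $\mathcal T$.

Let $x\in\mathcal T$. If $|x|<R$, then $\nabla^2F[v,v]\le1-2$. Otherwise, as in cases 2 and 3 of Section B.3, either $|\nabla W|\ge1/4$ or some $\partial_i^2F\le-1/\sqrt2$. Lemma 9 applies with $\eta=4L^2d^{1/r-1}$. $\square$

*The endpoints $p=1$ and $r=1$.* Normalize $\rho=\epsilon=1$. Take $f=0$ and $F(x)=64\sin(x_1/4+\varphi)$, with a uniformly random phase $\varphi$. Both smoothness assumptions hold, and $\nu=64$. Any output is independent of $\varphi$, so it satisfies $|\partial_1F|\le1$ with probability $\frac2\pi\arcsin\frac1{16}<\frac1{10}$. This holds for any number of queries. $\square$

## C Proofs for Recognizing a Local Minimum

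We use the following variant of Lemma 9. Suppose a random $F$ has derivatives of orders $0$ to $3$ that are $\lesssim1$, has an unstable origin, and satisfies $|F|\le\eta$ on a random set $\mathcal T$. Let $f=0$ on $\mathcal T$ and $f=F$ elsewhere.

If all queries of a run with oracle $0$ lie in $\mathcal T$ with probability $1-o(1)$, the tester cannot distinguish $(F,f)$ from $(0,0)$. It must reject the first pair and accept the second. After the rescaling in Lemma 9, it therefore fails at a level $\tilde O(\eta\nu_0)$.

*Proof of Theorem 4.* Use $s$ blocks of $k=Rs^2$ coordinates, and let $\|x\|$ be the largest $\ell_1$ norm of a block. Lemma 8 applies with $\theta=\sigma=1/s$. Take $F=h$ and $\mathcal T=\mathcal U$. The vector $v$ in that lemma has $\|v\|\le2$, so the origin is unstable. Also
$$\eta=7L^2s^{-4}=7L^2(R/d)^{4/3}.$$
Before rescaling, the permitted queries have norm at most $R\sqrt{\epsilon_1/\rho_1}\le R$. Every such $x$ satisfies
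$$\sum_i\min\{x_i^2/\sigma^2,1\}\le\|x\|_1/\sigma\le s^2R=k .$$
So it lies outside $\mathcal T$ with probability at most $Ce^{-L}$, and a union bound finishes the proof. $\square$

*Proof of Theorem 5.* For part 1, represent each $u\in K$ as $\sum_ib_ia_i$ with $\|b\|_1\le\tau_N$. The estimates (3) and (4), for all $u,w\in K$ together, use $O(N^2)$ queries. Any forms $g,H$ consistent with these bounds have error at most $4(\rho+\tau_N^{9/2}\nu)$. Now apply the proof of Lemma 6.

For part 2, put $\tau=\tau_N$. An Auerbach basis shows that $\tau\le d$. Let $\mathcal G$ be a $1/(4\tau)$-net of the dual unit sphere with at most $(9d)^d$ elements. We claim that some nonempty $\mathcal G'\subseteq\mathcal G$ satisfies
$$\Pr_{g\in\mathcal G'}\big(|g[x]|\ge2/\tau\big)\le d^{-2m}\qquad\text{for all }x\in K,\tag{10}$$
where $g$ is uniform.

Otherwise we could choose $a_1,a_2,\ldots\in K$ greedily, so that each $a_i$ has $|g[a_i]|\ge2/\tau$ for more than a $d^{-2m}$ fraction of the remaining $g$, and remove those $g$. The net is exhausted within $d^{2m+1}\log(9d)+1\le N$ steps. Then $\max_i|g[a_i]|\ge7/(4\tau)$ for every unit functional $g$. By separation, $K\subseteq\frac47\tau\,\mathrm{conv}(\pm a_i)$, contradicting the definition of $\tau$.

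Let $g$ be uniform on $\mathcal G'$, and define the fixed polynomial $P(x)=\mathbb E(\tau g[x]/3)^{2m}$. By (10) and $\tau\le d$, we have $P\le(2/3)^{2m}+3^{-2m}\le1$ on $K$. Hölder's inequality then gives
$$\|\nabla^jP(x)\|_*\le(2m)^jP(x)^{1-j/(2m)},\qquad j=1,2,3 .$$
Hence the random function
$$F(x)=-\Gamma(g[x])\,\chi(P(x))$$
has derivatives of orders $0$ to $3$ bounded by $Cm^3\lesssim1$. Near the origin it equals $-g[x]^2$, so the origin is unstable.

Let $\mathcal T=\{P\ge2\}\cup\{|g[x]|\le9/\tau\}$. Then $|F|\le81/\tau^2$ on $\mathcal T$, and Markov's inequality gives $\Pr(x\notin\mathcal T)\le2\cdot9^{-m}$ for every $x$. A union bound over $e^m$ queries completes the proof. $\square$
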